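# On Listing the Expansions and Contractions of DL-Lite Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the bold semantics of Zheleznyakov, Kharlamov, Nutt, and Calvanese, a knowledge base (KB) evolves by keeping a maximal subset that is compatible with the new information. Many such subsets may exist, and the choice is left to an expert. In this work we ask whether they can be listed efficiently. For coherent, deductively closed *DL-Lite*$_{\mathcal{FR}}$ KBs, we list all contractions in incremental polynomial time. We do the same for expansions, provided the new information is coherent and its union with the KB stays within the logic. Contraction of such KBs admits more. Its WIDTIO variant is computable in polynomial time, and its results can be listed with polynomial delay when the number of pairwise equivalent concepts or roles is at most logarithmic. Without closure, both operations can still be listed in incremental polynomial time if the KB has no role inclusions. With role inclusions and without closure, neither can be listed in output-polynomial time unless P = NP. The same lower bound holds for expansion of closed KBs once role disjointness is allowed.

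## 1. Introduction

A knowledge base $K$ is *expanded* when new assertions $N$ have to hold, and *contracted* when the assertions in $N$ have to stop being consequences. Zheleznyakov et al. [1] studied both operations for *DL-Lite* and found the classical approaches wanting. Model-based results often cannot be written in the logic, the Cross-Product (CP) semantics needs disjunction, and membership in the "When In Doubt Throw It Out" (WIDTIO) expansion is coNP-complete.

They proposed *bold semantics*, which keeps one maximal subset of $K$ compatible with $N$. A greedy algorithm finds such a subset in polynomial time. When several exist, they leave the decision to a domain expert [1, Section 5.2].

An expert can only choose among results that have been presented, and rerunning the greedy algorithm gives no guarantee of producing a new one. We therefore ask: *given the results seen so far, can one efficiently find another, or certify that none is left?* To our knowledge, this question has not been studied for bold semantics.

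We consider it along three dimensions:

1. expansion or contraction;
2. deductively closed KBs, as in [1], or KBs taken as written;
3. KBs with or without role inclusions.

Throughout, a contracted KB is coherent. For expansion, $N$ is coherent and $K\cup N$ is a *DL-Lite*$_{\mathcal{FR}}$ KB. Our contributions are the following.

- For closed KBs, we list all contractions in incremental polynomial time. We also give an algorithm with delay $2^{O(b)}$ times a polynomial, where $b$ bounds the number of pairwise equivalent basic concepts or roles (Theorem 3.4).
- For closed KBs, we compute the WIDTIO contraction in polynomial time, in contrast to the hardness of WIDTIO expansion (Theorem 3.5).
- For closed KBs, we list all expansions in incremental polynomial time. For KBs without role inclusions, this bound holds for both operations even without closure (Theorems 4.7 and 4.8).
- We show that the two remaining combinations have no output-polynomial algorithm unless P = NP. Neither does expansion of closed KBs with role disjointness (Theorems 5.1 and 5.2).

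Closure therefore affects the complexity of evolution. It can create exponentially many additional results, and yet with role inclusions it is what makes listing them feasible.

**Structure of the Paper.** Section 2 fixes the logic and the listing problems. Section 3 treats contraction of closed KBs. Section 4 treats expansion, together with KBs that are not closed. Section 5 gives the lower bounds, Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

### 2.1. DL-Lite

A *role* is a role name $P$ or its inverse $P^-$. A *basic concept* is a concept name or $\exists R$ for a role $R$. A *DL-Lite*$_{\mathcal{FR}}$ KB is a finite set of assertions of the following kinds:

- *concept inclusions* $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$;
- *concept assertions* $B(a)$ and *role assertions* $P(a,b)$;
- *role inclusions* $R\sqsubseteq S$;
- *functionality assertions* $(\mathsf{funct}\,R)$.

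If $R\sqsubseteq S$ occurs, then neither $S$ nor $S^-$ may be declared functional. As in [1], interpretations have a countably infinite domain and use standard names. A KB is *coherent* if each concept or role name occurring in it is nonempty in some model.

We discard tautologies. We identify $B\sqsubseteq\neg B'$ with $B'\sqsubseteq\neg B$, $R\sqsubseteq S$ with $R^-\sqsubseteq S^-$, and $P(a,b)$ with $P^-(b,a)$. A KB is *closed* if it contains every assertion over its signature that it entails.

Concept inclusions and concept assertions are called *concept-level*. The *projections* of $R\sqsubseteq S$ are $\exists R\sqsubseteq\exists S$ and $\exists R^-\sqsubseteq\exists S^-$. Those of $R(a,b)$ are $\exists R(a)$ and $\exists R^-(b)$.

We associate two directed graphs with a KB.

- The nodes of the *concept graph* are the *literals*: basic concepts, constants, and their negations. An inclusion $B\sqsubseteq C$ contributes the arcs $B\to C$ and $\neg C\to\neg B$. An assertion $B(a)$ contributes $a\to B$ and $\neg B\to\neg a$. Role inclusions and role assertions contribute the arcs of their projections.
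- The nodes of the *role graph* are the roles and the ordered pairs of constants. An inclusion $R\sqsubseteq S$ contributes $R\to S$ and $R^-\to S^-$. An assertion $R(a,b)$ contributes $(a,b)\to R$ and $(b,a)\to R^-$.

No arc enters a constant, leaves a negated constant, or leads from a negative literal to a positive one. A *clash* is a set $\{(\mathsf{funct}\,R),R(a,b),R(a,c)\}$ with $b\ne c$. The next lemma is standard [2, 3].

**Lemma 2.1.** *A KB is coherent iff it contains no clash and its concept graph has no path from a literal to its negation. A coherent KB entails:*

- *a concept-level assertion iff the ends of one of its arcs are joined by a path in the concept graph;*
- *a role inclusion or role assertion iff the same holds in the role graph;*
- *a functionality assertion iff the KB contains it.*

*Proof.* Paths are clearly sound. Suppose there is no clash and no path from a literal to its negation. Give each constant, as its type, the basic concepts reachable from it. Put each pair of constants into the roles reachable from it.

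Whenever an element has $\exists R$ in its type but no $R$-successor, attach a fresh element by $R$ and all roles reachable from $R$. Its type consists of the basic concepts reachable from $\exists R^-$. No type violates a negative inclusion. Functionality holds because functional roles have no proper subroles.

The result is a model whose facts about constants are exactly those given by paths. The remaining claims follow by applying the construction after adding, for fresh constants, one of the sets $\{B(c)\}$, $\{B(c),B'(c)\}$, $\{R(c,d)\}$, or $\{R(c,d),R(c,d')\}$. ∎

### 2.2. The Listing Problems

In an *expansion instance* $(K,N)$, the KB $N$ is coherent and $K\cup N$ is a *DL-Lite*$_{\mathcal{FR}}$ KB. A set $F\subseteq K$ is *safe* if $F\cup N$ is coherent.

In a *contraction instance*, $K$ is coherent and $N$ contains no tautology. A set $F\subseteq K$ is *safe* if it entails no member of $N$.

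Following [1], we denote the families of maximal safe sets by $\mathcal M_e(K,N)$ and $\mathcal M_c(K,N)$. Bold semantics keeps one member, WIDTIO keeps their intersection, and CP keeps their disjunction. For expansion, $N$ is then added.

**Example 2.2.** Let $K$ be the chain $A_0\sqsubseteq A_1,\dots,A_n\sqsubseteq A_{n+1}$, and let $N=\{A_0\sqsubseteq A_{n+1}\}$. As written, $K$ has $n+1$ contractions. Its closure has $2^n$, one for each choice of the intermediate concepts that stay above $A_0$. ∎

An algorithm is *output-polynomial* if its total time is polynomial in the sizes of input and output. It runs in *incremental polynomial time* if, after $k$ results, it finds another or halts in time polynomial in $k$ and the input size. Its *delay* is the longest time before the first output, between two outputs, or after the last [4].

Consider any downward closed family of safe sets with a polynomial-time safety test. A list $\mathcal L$ of safe sets *covers* a set if one of its members contains that set. The *cover problem* is to find a safe set not covered by $\mathcal L$, or to report that none exists.

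A safe uncovered set extends greedily to a new maximal one. Hence solving the cover problem in time polynomial in the input and $|\mathcal L|$ gives incremental polynomial time. The case of an empty list is trivial, and we ignore it.

Our algorithms generate polynomially many *candidates* and test each for being safe and uncovered. To prove them correct, we fix a suitably minimal safe uncovered set $F$ and show that some candidate succeeds. Whenever a construction depends on a constant number of elements or members of $\mathcal L$, the algorithm tries all possibilities.

Write $F+f$ and $F-f$ for adding and removing an element. We call $f$ a *pivot* of $\Omega$ if $\Omega-f$ is safe. Every unsafe subset of $\Omega$ contains all its pivots, and pivots remain pivots when $\Omega$ shrinks. If $F\subseteq\Omega$ and $F-f\subseteq L\in\mathcal L$, then $\Omega\cap(L+f)$ still contains $F$ and has $f$ as a pivot. We call this step *making $f$ a pivot*.

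## 3. Contraction of Closed KBs

Maximal safe subsets of a closed KB are themselves closed, so their graphs are essentially preorders. We first solve a listing problem for preorders and then apply it to each of the two graphs.

### 3.1. Preorders with a Symmetry

Let $V$ be a finite set with an involution $x\mapsto x'$. Define a map $\tau$ on pairs in one of two ways:

- $\tau(x,y)=(x',y')$, which models inversion of roles; or
- $\tau(x,y)=(y',x')$, which models contraposition. In this case we assume that $x'\ne x$ for all $x$.

Let $G\subseteq V\times V$ be reflexive and $\tau$-invariant. A preorder is *admissible* if it is $\tau$-invariant and contained in $G$.

For an admissible $L$ and an invariant $\Delta\subseteq G$, let $\Delta^*$ be the reflexive transitive closure of $\Delta$, and put

$$L\diamond\Delta=\{(x,y)\mid (u,v)\in L\cup\Delta\text{ whenever }(u,x),(y,v)\in\Delta^*\}.$$

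**Lemma 3.1.** *If an admissible preorder $F$ satisfies $\Delta\subseteq F\subseteq L\cup\Delta$, then $L\diamond\Delta$ is admissible and contains $F$.*

*Proof.* The relation $L\diamond\Delta$ is invariant and contained in $L\cup\Delta\subseteq G$. It contains $F$ because $F$ is transitive.

For transitivity, let $(x,y),(y,z)\in L\diamond\Delta$ and $(u,x),(z,v)\in\Delta^*$. Then $(u,y)$ and $(y,v)$ lie in $L\cup\Delta$. If both lie in $L$, so does $(u,v)$. If $(u,y)\in\Delta$, then $(u,v)\in L\cup\Delta$ because $(y,z)\in L\diamond\Delta$. The case $(y,v)\in\Delta$ is symmetric. ∎

**Proposition 3.2.** *The maximal admissible preorders can be listed with delay $2^{O(b)}|V|^{O(1)}$, where $b$ is the largest size of a strongly connected component of $G$.*

*Proof.* For $C,D\subseteq V$, let $\Delta(C,D)$ consist of the off-diagonal pairs in $C\times D$ and their $\tau$-images. Let $\mathcal L$ be a nonempty list of maximal admissible preorders. Suppose $F$ is an inclusion-minimal admissible preorder that $\mathcal L$ does not cover.

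We choose two equivalence classes of $F$. If $F$ is not symmetric, take classes $C\neq D$ with $C\times D\subseteq F$ and no third class between them. Otherwise, take for $C=D$ a class with at least two elements. One exists because the identity is covered.

Put $\Delta=\Delta(C,D)$. Then $F\setminus\Delta$ is again an admissible preorder. In the symmetric case we have only dissolved classes. In the other case, $(x,y),(y,z)\in F$ and $(x,z)\in C\times D$ imply $y\in C\cup D$, so one of the two pairs is removed as well. The same holds for the $\tau$-image of $C\times D$.

By minimality, some $L\in\mathcal L$ contains $F\setminus\Delta$. By Lemma 3.1, $L\diamond\Delta$ is admissible and contains $F$, so it is uncovered.

Each of $C,D$ lies inside a component of $G$, which leaves at most $(|V|2^b)^2$ choices. The algorithm keeps a queue, initially holding one maximal admissible preorder. For each $L$ taken from the queue, it extends every admissible $L\diamond\Delta(C,D)$ greedily to a maximal one. It enqueues those not seen before and then outputs $L$. By the argument above, no admissible preorder is uncovered when the queue becomes empty. ∎

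Large equivalence classes are expensive in this algorithm. They can be handled by combining three known results.

**Proposition 3.3.** *The maximal admissible preorders can be listed in incremental polynomial time.*

*Proof.* Take $F$ as in the preceding proof. If no class of $F$ meets four orbits of the involution, then $|C|,|D|\le6$. In this case polynomially many candidates $L\diamond\Delta(C,D)$ suffice.

Otherwise, some class contains $x,y_1,y_2,y_3$ from four different orbits. Regard invariant relations as sets of $\tau$-orbits of pairs, and call such a set safe if it generates an admissible preorder. Let $f_i$ and $g_i$ be the orbits of $(x,y_i)$ and $(y_i,x)$.

Let $F_0$ consist of all $f_i$ and $g_i$, together with the pairs of $F$ that involve no $y_i$ or $y_i'$. Then $F_0$ generates $F$, since it makes $y_i$ equivalent to $x$ and $y_i'$ equivalent to $x'$. In $F_0-f_i$ no arc enters $y_i$. Hence $F_0-f_i$ generates a proper subset of $F$ and is contained in some $L_i\in\mathcal L$.

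The candidate $\Omega=\bigcap_{i=1}^3(L_i+f_i)$ contains $F_0$, so it is uncovered. A simple path leaves $x$ at most once, and it leaves and enters $x'$ at most once each. It therefore uses at most two of $f_1,f_2,f_3$. Every simple path in $\Omega$ thus lies in some $L_i$, and $\Omega$ is safe. ∎

### 3.2. Listing Contractions

**Theorem 3.4.** *For contraction instances with $K$ closed, $\mathcal M_c(K,N)$ can be listed in incremental polynomial time. It can also be listed with delay $2^{O(b)}(|K|+|N|)^{O(1)}$, where $b$ is the largest number of basic concepts, or of roles, that are pairwise equivalent in $K$.*

*Proof.* By Lemma 2.1, every maximal safe set contains exactly the functionality assertions of $K\setminus N$. We choose the other assertions in two stages.

*Concept level.* Call a pair of literals *silent* if it leads from a constant to a negative literal, or is the contrapositive of such a pair. Let $G_1$ consist of the diagonal, the silent pairs, and the arcs of the concept-level assertions in $K\setminus N$.

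Since $K$ is closed, the ends of a path in its concept graph form a diagonal pair, a silent pair, or an arc of an assertion in $K$. So a set of concept-level assertions is safe iff its arcs generate a preorder inside $G_1$.

Composing a silent pair with a pair of $G_1$, on either side, gives a silent pair. Hence every maximal admissible preorder contains all silent pairs. These preorders therefore correspond bijectively to the maximal safe sets $M_1$ of concept-level assertions.

*Role level.* Given $M_1$, let $G_2$ consist of the diagonal and the role-graph arcs of those assertions in $K\setminus N$ whose projections lie in $M_1$. The involution inverts roles and reverses pairs of constants.

Adding such assertions to $M_1$ does not change its concept graph. Paths in the role graph project to paths in the concept graph, and $M_1$ is closed. Hence the addition is safe iff it generates a preorder inside $G_2$.

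*Combining the stages.* Any $M\in\mathcal M_c(K,N)$ is closed, so it contains the projections of its members. Replacing its concept-level part by a larger safe concept-level set preserves safety. That part is therefore one of the sets $M_1$. It follows that the members of $\mathcal M_c(K,N)$ correspond bijectively to the choices of $M_1$ and a maximal admissible preorder in $G_2$.

We list the sets $M_1$, and for each of them we list the second stage, which always has a result. The components of $G_1$ and $G_2$ have size at most $b$. Propositions 3.2 and 3.3 now give the two bounds. ∎

### 3.3. Classical Formula-based Contraction

Closure also makes the intersection of all contractions easy to find.

**Theorem 3.5.** *For contraction instances with $K$ closed, the WIDTIO contraction is computable in polynomial time. It entails the same DL-Lite assertions as the CP contraction.*

*Proof.* We claim that $\alpha\in K$ is missing from some maximal safe set iff there is a safe $W\subseteq K$ with $|W|\le5$ such that $W+\alpha$ is unsafe. If $W$ exists, any maximal safe superset of $W$ omits $\alpha$.

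Conversely, let a maximal safe $M$ omit $\alpha$. Then $M+\alpha$ entails some $\nu\in N$. If $\nu$ is a functionality assertion, take $W=\emptyset$. Otherwise, a simple path witnesses the entailment.

Since $\alpha$ contributes at most four arcs to either graph, removing them splits the path into at most five segments. The ends of a segment do not form a silent pair, because the ends of the whole path do not. Each nonempty segment therefore witnesses one assertion entailed by $M$. These assertions belong to the closed set $M$, and they form $W$.

The claim gives a polynomial test for each $\alpha$. Finally, CP entails an assertion iff every maximal safe set entails it. By closure, this holds iff the assertion belongs to all of them. ∎

## 4. Expansion and KBs as Written

The preorder argument does not carry over to expansion. Even when $K$ is closed, a conflict can alternate many times between assertions of $K$ and of $N$. Moreover, inclusions can be used in both directions.

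**Example 4.1.** Let $K=\{A\sqsubseteq B,\ A\sqsubseteq C\}$ and $N=\{B\sqsubseteq\neg C\}$. Incoherence is witnessed by the path $A\to B\to\neg C\to\neg A$. It uses the first inclusion of $K$ directly and the second by contraposition. ∎

We therefore work with binary clauses, each viewed as a pair of contrapositive arcs between literals.

### 4.1. Binary Clauses with Forbidden Consequences

Let $H$ and $\Sigma$ be finite sets of binary clauses. Those in $H$ are fixed, and those in $\Sigma$ may be dropped. Let $\Phi$ be a set of pairs of literals that is closed under contraposition and contains every pair $(\ell,\neg\ell)$. A set $F\subseteq\Sigma$ is *safe* if no path of $H\cup F$ joins a pair in $\Phi$. We assume that $\emptyset$ is safe.

**Theorem 4.2.** *The cover problem for these safe sets is solvable in time polynomial in $|H|+|\Sigma|+|\Phi|+|\mathcal L|$.*

For the proof we pass to an auxiliary graph. Each clause of $\Sigma$ has two *nodes* $x$ and $\bar x$, one for each of its arcs, and we write $[x]$ for the clause. We put $x\to y$ if $H$ has a path, possibly empty, from the head of $x$ to the tail of $y$. Then $x\to y$ iff $\bar y\to\bar x$, so every walk has a *mirror*.

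A node or walk is *in* a set of clauses if the clauses of its nodes belong to that set. A single node counts as a walk. A pair $(x,y)$ is *bad* if, for some $(u,v)\in\Phi$, the set $H$ has paths from $u$ to the tail of $x$ and from the head of $y$ to $v$. A walk is bad if its ends form a bad pair.

A set is safe iff it contains no bad walk, and the mirror of a bad walk is bad. Since $\Phi$ contains all pairs $(\ell,\neg\ell)$, we also have:

$$\text{no safe set contains a walk from a node }x\text{ to }\bar x.\tag{1}$$

A *conflict* is a bad walk that uses no clause twice.

**Lemma 4.3.**

1. *Every unsafe set contains a conflict.*
2. *Let a conflict in $\Omega$ use a pivot $f$ of $\Omega$ strictly between its nodes $x$ and $y$, where $x$ comes first. Then $\Omega-f$ contains no walk from $x$ to $y$.*

*Proof.* (1) A shortest bad walk repeats no node. Suppose it contains $x,x_1,\dots,x_k,\bar x$ consecutively, and let $\ell$ be the head of $x$. The tail of $\bar x$ is $\neg\ell$. If $k=0$, then $H$ joins $\ell$ to $\neg\ell$, which is excluded. Otherwise $x_1,\dots,x_k$ is a shorter bad walk.

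(2) Substituting such a walk into the conflict would give a bad walk in the safe set $\Omega-f$. ∎

For the rest of the proof, $F$ is a safe uncovered set of minimum cardinality. Every smaller safe set is covered, so any clause of $F$ can be made a pivot.

By (1), the strongly connected components of the graph on the nodes of $F$ come in pairs of distinct mirror images. We distinguish whether there is one such pair or more.

### 4.2. More Than One Pair of Components

For nodes $p,d$ and a set $X$ of nodes, let $\mathrm{Trim}(\Omega,p,d,X)$ be obtained from $\Omega$ as follows. We delete $[y]$ for every $y\in X\setminus\{d\}$ such that $d\to y$ and $\Omega-[d]$ has no walk from $p$ to $y$.

Suppose $[d]$ is a pivot of $\Omega$. Then:

$$\text{if a conflict in }\mathrm{Trim}(\Omega,p,d,X)\text{ visits }d\text{ at or after }p,\text{ no node of }X\text{ directly follows }d.\tag{2}$$

Indeed, such a successor would have been deleted. For $d\neq p$ this follows from Lemma 4.3(2). For $d=p$, no walk in $\Omega-[d]$ starts at $p$.

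The next lemma removes all conflicts that visit two given clauses in a way that $F$ does not.

**Lemma 4.4.** *Let $F\subseteq\Omega$. Let $p,q$ be nodes of $F$ whose clauses are distinct pivots of $\Omega$, and suppose $F$ has no walk from $p$ to $q$. From one further node and one member of $\mathcal L$, we can compute a set $\Omega'$ with $F\subseteq\Omega'\subseteq\Omega$ in which no conflict visits $p$ before $q$.*

*Proof.* Let $X$ consist of $p$ and all nodes that have a walk to $q$ in $\Omega-[p]$. Then $X$ contains no pair $x,\bar x$. This is clear for $x=p$. For other $x$, the safe set $\Omega-[p]$ would contain a walk from $\bar q$ through $x$ to $q$, contrary to (1). In particular, $\bar q\notin X$.

Consider the subgraph induced by the nodes of $F$ that lie in $X$. Among the nodes reachable from $p$ in this subgraph, let $d$ be a farthest one, and let $\rho$ be a shortest walk to it. The walk $\rho$ avoids both $q$ and $\bar q$, so it lies in $\Omega-[q]$. Make $[d]$ a pivot, obtaining $\Omega_1$, and put

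$$\Omega'=\mathrm{Trim}(\Omega_1,p,d,X).$$

*The set $\Omega'$ contains $F$.* Let $y\in X\setminus\{d\}$ be a node of $F$ with $d\to y$. In the subgraph, $y$ is reachable from $p$ and no farther than $d$. A shortest walk to $y$ therefore avoids $d$. It also avoids $\bar d\notin X$. So $[y]$ is not deleted.

*No conflict in $\Omega'$ visits $p$ before $q$.* Suppose one does. It uses the pivot $[d]$. If $d\ne p$, the following five positions are impossible.

- If $d$ occurs before $p$, the walk from $d$ to $q$ in $\Omega-[p]$ contradicts Lemma 4.3(2).
- If $d$ occurs after $q$, then $\rho$ contradicts Lemma 4.3(2).
- If $\bar d$ occurs before $p$, continuing from $p$ along $\rho$ gives a walk from $\bar d$ to $d$ in $\Omega-[q]$.
- If $\bar d$ occurs between $p$ and $q$, continuing from $\bar d$ along the mirror of $\rho$ gives a walk from $p$ to $\bar p$ in $\Omega-[q]$.
- If $\bar d$ occurs after $q$, there is a walk from $d$ through $q$ to $\bar d$ in $\Omega-[p]$.

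The last three contradict (1). Thus $d$ itself occurs at or after $p$ and before $q$. Its successor reaches $q$ without using $[p]$, so it belongs to $X$. This contradicts (2). ∎

**Lemma 4.5.** *If $F$ has more than one pair of components, a safe superset of $F$ can be computed from at most six nodes and six members of $\mathcal L$.*

*Proof.* We choose nodes $p,q$ of $F$ in one of two ways.

- (a) If some walk in $F$ leaves a component, consider all pairs $(p,q)$ in different components with a walk from $p$ to $q$ in $F$. Choose one at maximum distance.
- (b) Otherwise, choose any $p$, and choose $q$ outside the components of $p$ and $\bar p$.

In both cases $[p]\neq[q]$, and $F$ has no walk from $q$ to $p$, from $p$ to $\bar q$, or from $\bar q$ to $p$. In case (a), the last two walks would give walks from $p$ to $\bar p$ and from $\bar q$ to $q$, respectively, contrary to (1).

Starting from $\Sigma$, make $[p]$ and $[q]$ pivots. Then apply Lemma 4.4 to $(q,p)$, $(p,\bar q)$, and $(\bar q,p)$. Every remaining conflict uses both pivots. After taking its mirror if necessary, it must visit $p$ and later $q$. In case (b), a fourth application of Lemma 4.4, to $(p,q)$, removes these conflicts too.

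In case (a), trim with the parameters $(p,q)$ and then with $(\bar q,\bar p)$, each time letting $X$ be the set of all nodes. We check that $F$ survives.

Let $y\ne q$ be a node of $F$ with $q\to y$. Then $y$ is reachable from $p$ and lies outside the component of $p$. By the choice of $(p,q)$, it is no farther from $p$ than $q$ is. A shortest walk to $y$ in $F$ thus avoids $q$. It avoids $\bar q$ as well, since $p$ does not reach $\bar q$. The same argument applies to $(\bar q,\bar p)$, which is also a pair of maximum distance.

By (2), a surviving conflict ends at $q$, and its mirror ends at $\bar p$. Hence $(p,q)$ is bad. This is impossible, because the safe set $F$ contains a walk from $p$ to $q$. No conflict survives, and Lemma 4.3(1) completes the proof. ∎

### 4.3. One Pair of Components

Call nodes $x,y$ *compatible* if all of the following hold:

- neither $(x,y)$ nor $(y,x)$ is bad;
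- $y\ne\bar x$;
- neither $x\to\bar y$ nor $\bar x\to y$.

A set $U$ of nodes is *free* if all $x,y\in U$, including $x=y$, are compatible. The set $[U]$ of its clauses is then safe. Indeed, a walk in $[U]$ stays inside $U$ or inside its mirror, so it is not bad.

We use one test for compatibility:

$$\text{if one safe set has a walk from }x\text{ to }y\text{ and one has a walk from }y\text{ to }x,\text{ then }x,y\text{ are compatible.}\tag{3}$$

Neither pair is bad, and $y\ne\bar x$ by (1). An arc $x\to\bar y$ or $\bar x\to y$ would extend the second walk to one that violates (1). In particular, every component of a safe set is free.

**Lemma 4.6.** *If $F$ has exactly one pair of components, then a safe uncovered set can be found in polynomial time.*

*Proof.* Write $F=[C]$, where $C$ is one of the two components. All singletons are candidates, so assume $|C|\geq2$.

Let $C_0$ be a maximal nonempty proper subset of $C$ that induces a strongly connected graph. There is a path $z_1\to\dots\to z_m$ in $C\setminus C_0$, with an arc from $C_0$ to $z_1$ and an arc from $z_m$ to $C_0$. By maximality, this path exhausts $C\setminus C_0$. Put

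$$A_i=C_0\cup\{z_1,\dots,z_{i-1}\}\qquad(1\le i\le m+1).$$

Let $a=z_m$, and let $D\in\mathcal L$ contain $F-[a]$. The algorithm tries all $a$ and $D$.

A *return* is a walk that ends at $a$, has all its other nodes in $D$, and has a free node set. We identify a return with its node set where convenient. Let $\mathcal R_0$ contain the one-node walk $a$.

For $j+1<|\Sigma|$, we build $\mathcal R_{j+1}$ as follows. For each $L\in\mathcal L$ and each node $w$, store one return $w\sigma$ such that $\sigma\in\mathcal R_j$ lies in $L$, if there is any. Each $\mathcal R_{j+1}$ has at most $2|\Sigma||\mathcal L|$ members.

*Claim. For $1\le i\le m$, some $\sigma_i\in\mathcal R_{m-i}$ starts at $z_i$ and makes $A_i\cup\sigma_i$ free.*

For $i=m$ this holds because $C$ is free. Let $i<m$, and assume the claim for $i+1$. Then $z_i\sigma_{i+1}$ is a return. The free set $A_i\cup\sigma_{i+1}$ has at most $|C|-1$ nodes. By the minimality of $F$, its clauses lie in some $L\in\mathcal L$.

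For this $L$ and $w=z_i$, the algorithm therefore stores a return $\sigma_i=z_i\sigma$ with $\sigma$ in $L$. The sets $A_{i+1}\subseteq C$ and $\sigma_i$ are free. It remains to check pairs $x\in A_i$ and $y\in\sigma$ with $y\ne a$.

The set $L$ has a walk from $y$ through $a$ and $C_0$ to $x$. The set $D$ has a walk from $x$ through $z_i$ to $y$. By (3), $x$ and $y$ are compatible, and the claim follows.

We now define the candidates. Take any $L\in\mathcal L$, any component $Z$ of $L$, and any stored return $\sigma$, and put

$$U(Z,\sigma)=\sigma\cup\{u\in Z\mid u\text{ is compatible with every node of }\sigma\}.$$

This set is free, so $[U(Z,\sigma)]$ is a safe candidate.

Suppose all these candidates are covered. We show by induction that each $A_i$ lies in a component of a member of $\mathcal L$. For $A_1=C_0$, the member $D$ will do.

If $A_i\subseteq Z$, then the claim gives $A_i\cup\sigma_i\subseteq U(Z,\sigma_i)$. The set $A_i\cup\sigma_i$ is strongly connected and contains $A_{i+1}$. So $A_{i+1}$ lies in a component of any member that covers this candidate.

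Since $A_{m+1}=C$, it follows that $F$ is covered, a contradiction. ∎

Lemmas 4.5 and 4.6 together prove Theorem 4.2.

### 4.4. Back to DL-Lite

A role assertion contributes two clauses, and a functionality assertion is not a clause at all. Pivots let us reduce both to the situation of Theorem 4.2.

**Theorem 4.7.** *For expansion and contraction instances in which $K$ has no role inclusions, $\mathcal M_e(K,N)$ and $\mathcal M_c(K,N)$, respectively, can be listed in incremental polynomial time. The KB $K$ need not be closed.*

*Proof.* Let $\Sigma$ be the set of concept inclusions of $K$, and call the other members of $K$ *side assertions*.

By Lemma 2.1, every unsafe set has an unsafe subset with at most three side assertions. A clash has three members. A path in the concept graph uses side assertions only in its first and last arc. A role assertion or functionality assertion is entailed only if it is present, and no role inclusion is entailed by a subset of $K$.

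Let $F$ be a safe uncovered set of minimum cardinality. If it has at least four side assertions, start from $K$ and make four of them pivots. Every unsafe subset of the result would contain all four, so the result is a safe superset of $F$.

Otherwise, try every safe set $E$ of at most three side assertions as the side part of $F$. Define $H$ and $\Phi$ as follows.

- For expansion, $H$ is the concept graph of $N\cup E$, and $\Phi$ consists of the pairs $(\ell,\neg\ell)$.
- For contraction, $H$ is the concept graph of $E$, and $\Phi$ additionally contains the arcs of the concept-level members of $N$. Since $K$ is coherent, the pairs $(\ell,\neg\ell)$ exclude no subset.

By Lemma 2.1, a set $X\subseteq\Sigma$ is safe in the sense of Section 4.1 iff $E\cup X$ is safe for $(K,N)$. Apply Theorem 4.2 to the list $\{L\cap\Sigma\mid E\subseteq L\in\mathcal L\}$. For the right $E$ it returns some $X$, and $E\cup X$ is safe and uncovered. ∎

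**Theorem 4.8.** *For expansion instances with $K$ closed, $\mathcal M_e(K,N)$ can be listed in incremental polynomial time.*

*Proof.* Let $K^\circ$ be $K$ without its role inclusions. By closure, $K^\circ$ contains their projections. By Lemma 2.1, a role inclusion has the same effect on coherence as its two projections together.

A maximal safe subset of $K$ therefore contains a role inclusion of $K$ iff it contains both projections. Hence $M\mapsto M\cap K^\circ$ is a bijection from $\mathcal M_e(K,N)$ to $\mathcal M_e(K^\circ,N)$. Its inverse adds the role inclusions whose projections are present. Now apply Theorem 4.7. ∎

**Corollary 4.9.** *For expansion instances with $K$ closed, the WIDTIO and CP expansions are computable in time polynomial in $|K|+|N|+|\mathcal M_e(K,N)|$.*

Thus WIDTIO expansion, although coNP-complete in general, is tractable on every class of such instances with polynomially many bold results.

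## 5. Limits of Efficient Listing

Closure lets the two projections of a role inclusion be kept independently. Without closure they are kept or dropped together, and a single derivation can pass through the same choices twice.

**Theorem 5.1.** *Unless P = NP, neither $\mathcal M_c(K,N)$ nor $\mathcal M_e(K,N)$ can be listed in output-polynomial time when $K$ need not be closed. This holds even if $K$ consists of role inclusions only.*

*Proof.* We reduce from 3-colourability of a graph with vertices $1,\dots,n$. Let $K$ consist of the *link* $J_n\sqsubseteq J_0^-$ and, for each vertex $i$, the *layer*

$$J_{i-1}\sqsubseteq X_{i,c},\qquad X_{i,c}\sqsubseteq J_i\qquad(c=1,2,3).$$

Let $N$ contain $X_{i,c}\sqsubseteq X_{j,c}^-$ for each colour $c$ and each edge $ij$ with $i<j$. A layer is *open* in $F\subseteq K$ if $F$ contains both of its inclusions for some colour.

A path from $X_{i,c}$ to $X_{j,c}^-$ starts with $X_{i,c}\sqsubseteq J_i$ and crosses layers $i+1,\dots,n$. It then uses the link, crosses the inverses of layers $1,\dots,j-1$, and ends with the inverse of $J_{j-1}\sqsubseteq X_{j,c}$. Since $i<j$, it crosses every layer.

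So $F$ entails this member of $N$ iff it contains the link, has all layers open, and contains the two end inclusions. It follows that a safe set with the link and all layers open exists iff the graph is 3-colourable. In one direction, keep just the two inclusions for the colour of each vertex. In the other, colour each vertex by a colour that opens its layer.

Every set that lacks the link or has a layer that is not open is safe. There are $8n+1$ maximal sets of this kind: omit the link, or omit one inclusion for each colour in a single layer.

Hence the graph is not 3-colourable iff $\mathcal M_c(K,N)$ consists of exactly these $8n+1$ sets. Running an output-polynomial algorithm for the time allowed for this output would decide the question.

For expansion, replace each $\nu=(X_{i,c}\sqsubseteq X_{j,c}^-)$ in $N$ by

$$A_\nu\sqsubseteq\exists X_{i,c},\qquad A_\nu\sqsubseteq\neg\exists X_{j,c}^-,$$

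where $A_\nu$ is fresh. By Lemma 2.1, the safe subsets of $K$ are the same as before. ∎

OWL 2 QL also allows *role disjointness* assertions $R\sqsubseteq\neg S$, which *DL-Lite*$_{\mathcal{FR}}$ lacks. With these, closure no longer helps expansion.

**Theorem 5.2.** *If $N$ may contain role disjointness assertions, then $\mathcal M_e(K,N)$ cannot be listed in output-polynomial time unless P = NP, even for closed $K$.*

*Proof.* Take the contraction instance $(K,N)$ from the preceding proof. For each $\alpha=(R\sqsubseteq S)$ in $K$, introduce fresh roles $U_\alpha,V_\alpha$. Let $K'$ be the closure of the inclusions $U_\alpha\sqsubseteq V_\alpha$, which adds only their projections.

Let $N'$ contain $R\sqsubseteq U_\alpha$ and $V_\alpha\sqsubseteq S$ for each such $\alpha$. For each $\nu=(X_{i,c}\sqsubseteq X_{j,c}^-)$ in $N$, add $Q_\nu\sqsubseteq X_{i,c}$ and $Q_\nu\sqsubseteq\neg X_{j,c}^-$, where $Q_\nu$ is fresh.

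Let $F'\subseteq K'$. If the role graph of $F'\cup N'$ joins $X_{i,c}$ to $X_{j,c}^-$ for some $\nu$, then $Q_\nu$ is unsatisfiable. Otherwise $F'\cup N'$ is coherent. Indeed, start the construction of Lemma 2.1 from any one role assertion on two fresh constants. Each edge carries only the roles reachable from a single role, and $Q_\nu$ has no proper subrole, so no disjointness assertion is violated.

The projections in $K'$ are therefore irrelevant to safety. Thus $\mathcal M_e(K',N')$ corresponds bijectively to $\mathcal M_c(K,N)$, and the preceding argument applies. ∎

Table 1 summarizes the results for *DL-Lite*$_{\mathcal{FR}}$.

| Old KB $K$ | Expansion | Contraction |
|---|---|---|
| closed, without role inclusions | IncP | IncP |
| closed, with role inclusions | IncP | IncP |
| as written, without role inclusions | IncP | IncP |
| as written, with role inclusions | hard | hard |

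*Table 1: Listing all bold results, for the instances of Section 2.2. "IncP" means incremental polynomial time. "Hard" means not output-polynomial unless P = NP.*

## 6. Related Work

### 6.1. Evolution and Repair

The definitions of $\mathcal M_e$ and $\mathcal M_c$ and the greedy algorithms come from [1]. That paper proves hardness of WIDTIO for expansion and gives no complexity bound for WIDTIO contraction. Lenzerini and Savo [5] obtain polynomial algorithms for WIDTIO evolution of the ABox under a fixed TBox. In our results the TBox may change too.

Bienvenu and Bourgaux [6] study the enumeration of preferred ABox repairs. With a fixed *DL-Lite* TBox, conflicts involve at most two facts, and ordinary repairs are maximal independent sets of a graph. Once inclusions can be withdrawn, conflicts have unbounded size and can be exponentially numerous. Contractions of closed KBs are instances of the optimal repairs of Baader et al. [7].

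### 6.2. Justification and Pinpointing

Peñaloza and Sertkaya [8] study how to list the minimal subsets of a *DL-Lite* KB that have a given consequence. Maximal safe sets are the complements of the minimal hitting sets of the minimal unsafe sets. This relationship does not by itself give an efficient algorithm. In the proof of Theorem 5.1 there can be exponentially many justifications and only $8n+1$ results.

### 6.3. Enumeration Algorithms

Minimal multicuts in undirected graphs can be listed in incremental polynomial time, as shown for edges by Khachiyan et al. [9] and for vertices by Kurita and Kobayashi [10]. The directed problem, raised in [11], is the case of Theorem 4.2 with positive implications only. We do not count this special case among our contributions. *DL-Lite* also requires contraposition, as in Example 4.1, and the treatment of inverse roles and closure in Sections 3 and 5.

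Several of our tools adapt known ideas. Inserting an element into an old solution and removing what conflicts with it goes back to Tsukiyama et al. [12] and Lawler et al. [13]. Traversing solutions by such steps is used by Schwikowski and Speckenmeyer [14]. Keeping a few representative partial paths is in the spirit of Monien [15]. Proving hardness by exhibiting polynomially many obvious solutions follows [13].

## 7. Conclusions and Future Work

We have asked whether the alternatives offered by bold semantics can be listed, and have settled the question for all eight combinations in Table 1. For the closed KBs of [1], an expert can always be shown a further result, or be told that none remains, in time polynomial in the input and the number already shown. For KBs as written, role inclusions mark the boundary. For closed KBs, WIDTIO is tractable for contraction, although it is coNP-complete for expansion.

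Our polynomials have high degree and our algorithms store all earlier results, so we make no claim about practical performance. It remains open whether polynomial delay is possible for expansion, or for contraction of closed KBs with arbitrarily many equivalent concepts. We also leave open the contraction of KBs that are themselves incoherent.
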